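\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hg}{\mathbf{H}}
\newcommand{\K}{\mathbf{K}}

\begin{document}

\title{One Entrance or Many: The Factor $3/2$ and the Other Inequalities between Node Search Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A search for an invisible evader in the nodes of a graph may be required to be \emph{internal} (I), \emph{monotone} (M) or \emph{connected} (C). Kehagias, Hollinger and Gelastopoulos asked which inequalities relate the resulting search numbers. We answer this for general graphs, up to additive constants.

First we show that every IM search with $k$ searchers, who may enter the graph anywhere, can be replaced by an IMC search with $\lfloor 3k/2\rfloor+1$ searchers, who all enter at one suitably chosen node. This improves the known factor $2$, and the factor $3/2$ is optimal. For every even $k\geq4$ there is a planar graph which has an IM search with $k$ searchers and two entrances, while every connected search, monotone or not, needs at least $3k/2-4$ searchers.

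Then we show that no further inequality is missing. For all positive integers with $n\leq a,b\leq c\leq\min(2n,3a/2)$, we construct a planar graph whose unrestricted, IM, IC and IMC search numbers are $n$, $a$, $b$ and $c$, up to an absolute additive constant. The same results hold for edge search, if monotonicity means that no traversed edge is ever recontaminated.
\end{abstract}

\section{Introduction}

This paper compares the numbers of searchers needed to clear a graph under several sets of rules. Two versions of one task illustrate the question. In both, robots must catch an invisible and arbitrarily fast evader in a building whose rooms are the nodes of a graph $\G$. A robot which has entered cannot leave, and a cleared room must stay clear.

\begin{enumerate}
\item All robots enter through one room, which they may choose. The clear region is then always connected, so the search is \emph{internal, monotone and connected} (IMC).

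\item Robots may enter through any rooms, at any times. Several teams can work at once, but they can exchange robots only after their clear regions have met. The search is \emph{internal and monotone} (IM).
\end{enumerate}

How many robots can the additional entrances save?

The question comes from Kehagias, Hollinger and Gelastopoulos \cite{KHG}. Their algorithm GSST produces only searches of the first kind, and they ask how much such restrictions cost. They consider four main quantities: the unrestricted node search number $s_N$, the IM number $s_N^{im}$, the internal connected (IC) number $s_N^{ic}$ and the IMC number $s_N^{imc}$. By definition,
\begin{equation}\label{diamond}
s_N(\G)\ \leq\ \begin{array}{c}s_N^{im}(\G)\\ s_N^{ic}(\G)\end{array}\ \leq\ s_N^{imc}(\G).
\end{equation}
Refining these inequalities, for general graphs or for trees, is posed as an open problem in \cite[Remark 4.9 and Section 7]{KHG}. As in that paper, \emph{node search} means search for a node-located evader. It is equivalent to the mixed search of Bienstock and Seymour \cite{BS}.

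Most earlier work concerns edge search. Connected search was introduced by Barri\`ere et al.\ \cite{BFFS}. On trees the IM, IC and IMC edge search numbers coincide, and they can be almost twice the unrestricted number \cite{BFST,Seven}. Yang, Dyer and Alspach \cite{YDA} showed that on general graphs the IC number can be smaller than the IMC number. The result closest to ours is due to Dereniowski \cite{D}: every edge search with $k$ searchers can be made monotone and connected with $2k+3$ searchers. This bounds all the ratios in (\ref{diamond}) by $2+o(1)$, and we know of no better published bound for the ratio of the IMC number to the IM number.

Our first contribution is the optimal factor for this ratio. Theorem \ref{upper} gives
\[
s_N^{imc}(\G)\leq\left\lfloor\tfrac32\,s_N^{im}(\G)\right\rfloor+1
\]
for every connected graph. Theorem \ref{sharp} gives, for every even $k\geq4$, a planar graph with $s_N^{im}\leq k$ and $s_N^{imc}\geq s_N^{ic}\geq 3k/2-4$. Thus, asymptotically, any number of entrances saves at most one third of the team, and two entrances can already save that much.

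Our second contribution describes the possible values of all four numbers, up to an additive constant. By Theorem \ref{complete}, every quadruple of positive integers with
\begin{equation}\label{region}
n\leq\min(a,b),\qquad \max(a,b)\leq c\leq\min\left(2n,\tfrac32a\right)
\end{equation}
is within an absolute constant of $(s_N,s_N^{im},s_N^{ic},s_N^{imc})$ for some planar graph. In particular, the two middle terms of (\ref{diamond}) cannot be ordered. For edge search, the inequality ``IM number $\leq$ IC number'' is asserted for all graphs in \cite{BFST}. We show that it fails, by a factor tending to $2$, when monotonicity means that no traversed edge is ever recontaminated.

Section \ref{prelim} fixes the notation. Section \ref{compare} proves the upper bound and Section \ref{gates} gives the matching example. Section \ref{prescribed} constructs graphs with prescribed search numbers, and Section \ref{conclusion} lists open questions. Edge search is treated in Appendix \ref{edge}.

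\section{Preliminaries}\label{prelim}

\subsection{Basic concepts and notation}

All graphs $\G=(V,E)$ are finite, simple and connected, with at least one edge. The symbol $O(1)$ denotes a quantity bounded by an absolute constant.

A \emph{frontier node} of $X\subseteq V$ is a node of $X$ with a neighbor outside $X$. We often use the following fact: a connected node set which meets $X$, and which contains or is adjacent to a node outside $X$, contains a frontier node of $X$. We say that $X$ has an \emph{approach} from $u$ to $v$ if $v\notin X$ and there is a path from $u$ to $v$ whose other nodes all lie in $X$.

For $A\subseteq E$, let $V(A)$ be the set of endpoints of the edges in $A$, and put
\[
\partial A=V(A)\cap V(E-A),\qquad f(A)=|\partial A|.
\]
Then $f(A)=f(E-A)$ and $f(A\cup B)\leq f(A)+f(B)$.

A \emph{layout} is an ordering $e_1,\dots,e_m$ of $E$. Its \emph{prefixes} are the sets $A_i=\{e_1,\dots,e_i\}$, and its \emph{width} is $\max_i f(A_i)$. It is \emph{connected} if every prefix forms a connected graph.

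Given a \emph{root} $\rho\in V$, the \emph{stray part} of $A\subseteq E$ is the union of the components of $A$ which do not contain $\rho$. The \emph{stray width} of a layout is the largest value of $f$ on the stray part of a prefix. It never exceeds the width.

\subsection{Node search}

We use the node game of \cite{KHG}. Initially all nodes are \emph{dirty}. A move places a searcher on a node, removes a searcher, or slides a searcher along an edge. A node holding a searcher is \emph{guarded}. At each move the node entered, if any, becomes \emph{clear}; then every node joined to a dirty node by a path of unguarded nodes becomes dirty. The goal is to clear all nodes. The rules imply two properties.

\begin{enumerate}
\item[\textbf{P1}] The only node which can become clear at a move is the node entered.
\item[\textbf{P2}] Guarded nodes are clear, and frontier nodes of the clear set are guarded.
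\end{enumerate}

A search is \emph{internal} if no searcher is ever removed, and \emph{monotone} if no clear node ever becomes dirty. It is \emph{connected} if the clear nodes always induce a connected graph, and \emph{rooted} if all placements are made at one node. The numbers in (\ref{diamond}) are the least numbers of searchers which clear $\G$ under the respective restrictions. From \textbf{P1} we obtain a third property.

\begin{enumerate}
\item[\textbf{P3}] Suppose that a move of a connected search clears $v$, and that $u\neq v$ is clear after this move. Then the clear set before the move has an approach from $u$ to $v$.
\end{enumerate}

A searcher is \emph{free} if it is not the only guard of a frontier node. It can walk anywhere in its component of the clear graph without changing the clear set, and we omit such walks when describing searches. A slide from $u$ to a dirty neighbor $v$ causes no recontamination if the searcher is free or if $v$ is the only dirty neighbor of $u$.

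We need one published result, and only for the second inequality of Theorem \ref{upper}. Bienstock and Seymour \cite{BS} proved that a graph which has a mixed search with $k$ searchers has a layout of width at most $k$ (a \emph{progressive crusade}, in their terms). Since node search is equivalent to mixed search \cite[Appendix B]{KHG},
\begin{equation}\label{crusade}
\G\text{ has a layout of width at most }s_N(\G).
\end{equation}

\section{Comparison of IM and IMC Search}\label{compare}

The main result of this section is Theorem \ref{upper}. Informally, the reason for the factor $3/2$ is as follows. When teams meet, every team except the largest has at most half of the searchers. So an IM search with $k$ searchers gives a layout of stray width at most $k/2$. We will show that making a layout connected costs only its stray width.

\begin{lemma}\label{tosearch}
If $\G$ has a connected layout of width $w$, then it has a rooted IMC search with $w+1$ searchers.
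\end{lemma}

\begin{proof}
Place all searchers on an endpoint of $e_1$ and slide one of them along $e_1$. If $w=0$, then $\G$ is a single edge and we are done.

Suppose that the clear set is $V(A_i)$ and that $\partial A_i$ is guarded. The edge $e_{i+1}=uv$ has an endpoint $u\in V(A_i)$, so $u\in\partial A_i$. Keep one searcher on each node of $\partial A_i$, walk another along $A_i$ to $u$, and slide it to $v$. The frontier of $V(A_{i+1})$ lies in $\partial A_{i+1}\subseteq\partial A_i\cup\{v\}$, so the hypothesis holds for $i+1$.
\end{proof}

\begin{lemma}\label{tolayout}
If $\G$ has an IM search with $k$ searchers, then for some root it has a layout of width at most $k$ and stray width at most $\lfloor k/2\rfloor$.
\end{lemma}

\begin{proof}
We prove the following by induction on time, always computing $f$ in $\G$. If a component $Q$ of the clear graph holds $\kappa$ searchers, then there are a root in $Q$ and an ordering of the induced edge set $E(Q)$ in which every prefix has $f\leq\kappa$ and every stray part has $f\leq\kappa/2$. The final component is $\G$, so this proves the lemma.

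A move which clears no new node preserves the components and does not decrease their numbers of searchers. So suppose that a move clears $v$. Let $Q_1,\dots,Q_j$ be the components adjacent to $v$, holding $\kappa_1,\dots,\kappa_j$ searchers before the move. They merge with $v$ into a component $Q$ with $\kappa\geq\sum_i\kappa_i$ searchers. If $j=0$, then $Q$ has no edges and we take the root $v$.

Otherwise, number the components so that $\kappa_1$ is largest and, if the move is a slide $u\rightarrow v$, so that $u\in Q_1\cup Q_2$. If $j=1$, let $Q_2=\emptyset$ and $\kappa_2=0$. Note that $\kappa_i\leq\kappa/2$ for $i\geq2$. Let $B_i$ consist of the edges between $v$ and $Q_i$, other than $uv$. Take the root of $Q_1$ and the ordering
\[
E(Q_1),\ E(Q_2),\ uv,\ B_1,\ B_2,\ E(Q_3),\ B_3,\ \dots,\ E(Q_j),\ B_j.
\]
Each $E(Q_i)$ has its inductive ordering, and $uv$ is absent if the move is a placement.

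\medskip\noindent\textbf{I.} \emph{Width.} A prefix contained in $E(Q_1)\cup E(Q_2)$ has $f\leq\kappa_1+\kappa_2$. Let $A$ be a longer prefix.

Every node of $\partial A$ in $Q_1\cup Q_2\cup\{v\}$ is guarded after the move. This is clear for $v$. Any other such node was a frontier node before the move, so it is still guarded unless it is $u$. If $u\in\partial A$, then $u$ has a dirty neighbor other than $v$, so it is still guarded by monotonicity and \textbf{P2}.

For $i\geq3$ we have $|\partial A\cap Q_i|\leq\kappa_i$. If $A\cap B_i=\emptyset$, this is the inductive hypothesis. Otherwise $E(Q_i)\subseteq A$, and the nodes in question were frontier nodes. Adding these bounds gives $f(A)\leq\kappa$.

\medskip\noindent\textbf{II.} \emph{Stray width.} A nonempty stray part has one of three forms. If it is the stray part of a prefix of $E(Q_1)$, then $f\leq\kappa_1/2$. If it is a prefix of $E(Q_i)$ with $i\geq2$, then $f\leq\kappa_i$. The remaining form is $E(Q_2)\cup\{uv\}$ with $u\in Q_2$. As in part \textbf{I}, its boundary is guarded after the move by the $\kappa_2$ searchers which were in $Q_2$. In every case $f\leq\kappa/2$.
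\end{proof}

The next lemma is the main step. The idea of keeping two borders and advancing the heavier one is Dereniowski's \cite{D}. Here the two sides have different capacities, and the threshold for choosing between them changes during the search.

\begin{lemma}\label{stacks}
Let $0\leq\lambda\leq k$. If $\G$ has a layout of width at most $k$ and stray width at most $\lambda$ for some root $\rho$, then it has a connected layout of width at most $k+\lambda$.
\end{lemma}

\begin{proof}
We maintain a partition of $E$ into a connected set $C$ and three stacks $L,M,R$. The order in which edges join $C$ will be the new layout.

Let $e_z$ be the first edge incident on $\rho$. Initially $C=\{e_z\}$ and $M$ is empty. The stack $L$ holds $e_1,\dots,e_{z-1}$, with $e_{z-1}$ on top. The stack $R$ holds $e_{z+1},\dots,e_m$, with $e_{z+1}$ on top. Nothing is ever pushed on $R$, so $E-R$ is always a prefix and $f(R)\leq k$. Define
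\begin{align*}
r&=|V(C)\cap V(R)|,\qquad \theta=\min(k-\lambda,\,r),\\
d&=|V(C)\cap V(M\cup R)|-|V(C)\cap V(L)|.
\end{align*}
A node outside $V(C)$ lies in $\partial(M\cup R)$ iff it lies in $\partial L$. A node of $V(C)$ lies in either boundary iff it is incident on the corresponding edge set. Hence
\begin{equation}\label{balance}
f(M\cup R)-f(L)=d.
\end{equation}

Say that an edge \emph{touches} $C$ if it has an endpoint in $V(C)$. While $C\neq E$, perform one of the following rounds.

\begin{enumerate}
\item \emph{Forward round}, if $d\geq\theta$. Pop edges from $M$, or from $R$ when $M$ is empty, and push them on $L$, until an edge touching $C$ is popped. Add that edge to $C$ instead of pushing it.
\item \emph{Backward round}, if $d<\theta$. Pop edges from $L$ and push them on $M$, until an edge touching $C$ is popped. Add that edge to $C$ instead of pushing it.
\end{enumerate}

Pushed edges do not touch $C$. Therefore $r$, $\theta$ and $d$ stay constant until the last step of a round. We show that every round can be completed and preserves two invariants.

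\begin{enumerate}
\item[\textbf{J1}] $f(L')\leq\lambda$ for every bottom segment $L'$ of $L$, including $L$ itself.
\item[\textbf{J2}] $f(M'\cup R)\leq\theta+\lambda$ for every nonempty bottom segment $M'$ of $M$.
\end{enumerate}

Both hold initially, because the prefixes before $e_z$ are entirely stray.

\medskip\noindent\textbf{I.} \emph{Forward rounds.} Since $\G$ is connected, some edge outside $C$ touches $C$. If none lay in $M\cup R$, we would have $d<0\leq\theta$. So the round can be completed.

Consider the state after a push on $L$. If $M$ is nonempty, then (\ref{balance}) and \textbf{J2} give $f(L)\leq\theta+\lambda-d\leq\lambda$. If $M$ is empty, there are two cases.

\begin{enumerate}
\item[\textbf{I.1}] $\theta=k-\lambda$. Then $f(L)=f(R)-d\leq k-\theta=\lambda$.
\item[\textbf{I.2}] $\theta=r$. Then $r\leq d=r-|V(C)\cap V(L)|$, so no edge of $L$ touches $C$. Since $C$ is connected and contains $\rho$, the set $L$ is the stray part of the prefix $C\cup L$. Hence $f(L)\leq\lambda$.
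\end{enumerate}

\noindent\textbf{II.} \emph{Backward rounds.} Here $d<r\leq|V(C)\cap V(M\cup R)|$, so some edge of $L$ touches $C$ and the round can be completed. After a push on $M$, (\ref{balance}) and \textbf{J1} give $f(M\cup R)=f(L)+d<\lambda+\theta$.

\medskip\noindent\textbf{III.} \emph{The other steps.} Popping an edge creates no new bottom segment. The set $R$ changes only when $M$ is empty, and then \textbf{J2} is vacuous. While $R$ is fixed, enlarging $C$ cannot decrease $r$ or $\theta$. So both invariants persist.

\medskip
Thus we always have $f(L)\leq\lambda$ and $f(M\cup R)\leq k$. It follows that $f(C)=f(L\cup M\cup R)\leq k+\lambda$.
\end{proof}

The upper bounds now follow quickly.

\begin{theorem}\label{upper}
For every graph $\G$,
\[
s_N^{imc}(\G)\leq\left\lfloor\tfrac32\,s_N^{im}(\G)\right\rfloor+1
\qquad\text{and}\qquad
s_N^{imc}(\G)\leq2s_N(\G)+1.
\]
Both bounds are achieved by rooted searches, for a suitable root.
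\end{theorem}

\begin{proof}
For the first bound apply Lemmas \ref{tolayout}, \ref{stacks} and \ref{tosearch} in turn. For the second, start from (\ref{crusade}) and use Lemma \ref{stacks} with $\lambda=k=s_N(\G)$.
\end{proof}

\begin{remark}
The second inequality is Dereniowski's theorem, apart from the additive constant and the choice of game. The proof of the first converts a given IM search in polynomial time, since Lemma \ref{stacks} uses $O(|E|^2)$ stack operations.
\end{remark}

\section{Search on Gates and Grids}\label{gates}

In this section we show that the factor $3/2$ cannot be lowered. All our examples use a piece which is twice as hard to cross in one direction as in the other. It rests on the known gap between connected and unrestricted search on complete binary trees \cite{BFST}.

\begin{definition}
A \emph{gate} of order $\sigma\geq1$ from $u$ to $v$ consists of a complete binary tree with $\sigma$ levels and \emph{root} $u$, and a further node $v$, the \emph{hub}, adjacent to all the leaves. The tree nodes other than $u$ are \emph{inner} nodes and have no other neighbors. A gate of order $1$ is the edge $uv$.
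\end{definition}

\begin{lemma}\label{gate}
Consider a gate of order $\sigma$ from $u$ to $v$.
\begin{enumerate}
\item If $X$ has an approach from $u$ to $v$ inside the gate, then the tree contains at least $\sigma$ frontier nodes of $X$.
\item If $u$ and $v$ are guarded, then $\lfloor\sigma/2\rfloor$ further searchers starting at $v$ clear the gate.
\item If $v$ is guarded, then $\lfloor\sigma/2\rfloor+1$ further searchers starting at $v$ clear the gate and guard $u$.
\item If $u$ is guarded, then $\sigma$ further searchers starting at $u$ clear the gate and guard $v$.
\end{enumerate}
The searches in parts 2--4 are monotone and use only slides.
\end{lemma}

\begin{proof}
For part 1, the approach contains a path from the root to a leaf. From each non-leaf node of this path, descend through its other child to a leaf. Together with the leaf of the approach, this gives $\sigma$ disjoint paths in the tree. Each meets $X$ and is adjacent to $v\notin X$, so each contains a frontier node.

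Next we claim that a complete subtree with $\ell$ levels can be cleared by $\lceil\ell/2\rceil$ searchers, provided that its parent and the hub are guarded. This is obvious for $\ell\leq1$. For $\ell\geq2$, one searcher steps from the hub to the leftmost leaf and walks through the subtree to the rightmost leaf. At each node it waits while the others clear the subtree hanging there, if any. That subtree has at most $\ell-2$ levels, so induction applies.

Part 2 is the claim for the two subtrees below $u$. For part 3, one searcher walks from the leftmost leaf up to $u$, while the others clear the hanging subtrees, which have at most $\sigma-1$ levels. For part 4, guard a whole path from $u$ to $v$, and then clear the hanging subtrees from the bottom up. When the subtree with $\ell$ levels is reached, $\ell$ guards of the path have become free.
\end{proof}

\begin{theorem}\label{sharp}
For every even $k\geq4$ there is a planar graph $\G$ with
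\[
s_N^{im}(\G)\leq k\qquad\text{and}\qquad s_N^{imc}(\G)\geq s_N^{ic}(\G)\geq\tfrac32k-4.
\]
The IM search places searchers at only two nodes.
\end{theorem}

\begin{proof}
Write $k=2g+4$ and take a square grid with $g+2$ rows and columns. Add a node $p$ above it and a node $q$ below it. Attach a gate of order $2g+1$ from every node of the top row to $p$, and from every node of the bottom row to $q$. The resulting graph is planar.

\medskip\noindent\textbf{I.} \emph{The IM search.} Place $g+2$ searchers at $p$ and $g+2$ at $q$. One searcher stays on each of these nodes. By Lemma \ref{gate}(3), the two teams clear the gates of the first column and guard its ends. The $g$ free searchers of the first team then occupy the rest of this column.

The clear graph is now connected, and the second team has $g$ free searchers. Move the $g+2$ column guards to the right, one column at a time. At each column the free searchers clear its two gates by Lemma \ref{gate}(2).

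\medskip\noindent\textbf{II.} \emph{Connected searches.} Consider the first move after which $p$ and $q$ are both clear. By symmetry we may assume that it clears $q$. By \textbf{P3}, the preceding clear set $X$ has an approach from $p$ to $q$. This approach meets every row and ends by crossing a gate to $q$. The tree of that gate contains $2g+1$ frontier nodes.

If none of the top $g+1$ rows is contained in $X$, each of them contains another frontier node. Otherwise every column meets $X$. Then each of the other $g+1$ columns, together with the tree of its gate to $q$, contains a frontier node. In both cases $X$ has at least $3g+2=\frac32k-4$ frontier nodes, and all of them are guarded.
\end{proof}

\begin{remark}
Every search produced by GSST is connected. So no choice of spanning tree, root or traversal brings it below $3k/2-4$ searchers on these graphs.
\end{remark}

\begin{remark}
The root in the first bound of Theorem \ref{upper} cannot be prescribed. A single gate of order $2g+1$ has an IMC search with $g+2$ searchers starting at its hub. By Lemma \ref{gate}(1), an IMC search starting at its root needs at least $2g+1$.
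\end{remark}

\section{Graphs with Prescribed Search Numbers}\label{prescribed}

\subsection{Motivation}

To control the four numbers separately, we join two nodes $p,q$ by two routes. An IMC search needs about $c$ searchers to link $p$ and $q$ by either one. The first route, the \emph{corridor}, is cheaper for two teams entering at its ends. The second, built from \emph{detour graphs}, is cheaper for a connected search which allows recontamination. Once $p$ and $q$ are linked, either route can be cleared by about $c/2$ searchers.

\subsection{The corridor}

\begin{definition}
Let $c\geq1$ and $h_0=\lceil c/6\rceil$. Form a strip of the square grid from consecutive \emph{blocks} of heights $1,2,\dots,h_0,\dots,2,1$, aligned at the bottom. Each block has columns numbered $0,1,\dots,2c^2+c$. In a block of height $h$, for $j=1,\dots,2c$, column $jc$ carries a gate of order
\[
\sigma_h=c-2h+3.
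\]
For odd $j$ the gate goes from the top node of the column to $p$. For even $j$ it goes from the bottom node to $q$. The resulting graph is the \emph{corridor} $\K_c$.
\end{definition}

The corridor has a plane drawing with $p$ and $q$ on the outer face. It will meet the rest of a graph only at these two nodes.

\begin{lemma}\label{corridor}
\begin{enumerate}
\item If $X$ has an approach inside $\K_c$ from $p$ to $q$, or from $q$ to $p$, then $X$ has at least $c$ frontier nodes.
\item If $p$ and $q$ are guarded, then $c/2+O(1)$ searchers clear $\K_c$ monotonically. Slides suffice if $p$, $q$ and the searchers lie in one clear component.
\item Starting with all nodes dirty, an IM search with $2c/3+O(1)$ searchers clears $\K_c$ and guards $p$ and $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, consider an approach from $p$ to $q$. The other case follows by exchanging the two letters. Suppose that $X$ has fewer than $c$ frontier nodes.

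The approach ends by crossing a gate to $q$, attached to a column $x$ in a block of height $h$. This gate has at least $\sigma_h-1=c-2h+2$ inner frontier nodes. Hence $h>1$, so both neighboring blocks exist and have height at least $h-1$.

Columns with gates are at least $c$ apart. So the approach meets each of the $c$ columns immediately on one side of $x$, and these lie in the same block as $x$. One of them, say $x^*$, has no frontier node and is therefore contained in $X$.

Each neighboring block has $c$ columns with gates to $q$. If such a column meets $X$, then the column or the tree of its gate contains a frontier node. So each neighboring block has a column disjoint from $X$. It follows that each of the lowest $h-1$ rows contains a frontier node strictly to the left of $x^*$, and another strictly to its right. In total there are at least $(c-2h+2)+2(h-1)=c$ frontier nodes, a contradiction.

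For the other parts we use \emph{sweeps}. A sweep moves a line of guards from column to column in one direction, adding or releasing a guard when the height changes. Each gate is cleared by Lemma \ref{gate}(2) when the line stands on its root. In a block of height $h$ this takes
\[
h+\lfloor\sigma_h/2\rfloor\leq(c+3)/2
\]
searchers, besides the guards of $p$ and $q$.

For part 2, clear a gate to $p$ in the first block by Lemma \ref{gate}(3). Its root is a whole column. Keep this node guarded, and sweep first to the right and then to the left. If $p$ and $q$ lie in different clear components, transfer free searchers between them by removal and placement.

For part 3, work in the middle block. Both $\lfloor\sigma_{h_0}/2\rfloor$ and $2h_0$ are $c/3+O(1)$. Place a team of $c/3+O(1)$ searchers at $p$ and another at $q$. By Lemma \ref{gate}(3), they clear the gates at columns $c$ and $2c$ respectively. The first team guards column $c$ and moves a second line of guards to column $2c$; there are no gates in between.

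The teams have now met. The second line sweeps to the right while the first stays in place, and then the first sweeps to the left. These sweeps need $h_0+c/2+O(1)=2c/3+O(1)$ searchers.
\end{proof}

\subsection{The detour graph}

That recontamination can help a connected search was discovered in \cite{YDA}. We need a piece for which this effect is controlled in both directions of travel.

\begin{definition}
For $g\geq0$, the \emph{detour graph} $\Hg_g$ from $x_0$ to $y$ consists of a path $x_0x_1\dots x_{2g}$, called the \emph{spine}, a node $y$, and the following gates:
\begin{enumerate}
\item a \emph{leg} of order $2g+1-j$ from $x_j$ to $y$, for $0\leq j\leq2g$;
\item a \emph{bypass} of order $2g+1-2i$ from $x_{2i}$ to $x_{2i+2}$, for $0\leq i<g$.
\end{enumerate}
\end{definition}

Drawing the legs above the spine and the bypasses below it gives a plane drawing with $x_0$ and $y$ on the outer face. No other node of $\Hg_g$ will have neighbors outside $\Hg_g$.

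\begin{lemma}\label{detour}
\begin{enumerate}
\item Suppose that in a monotone search, up to and including the move which clears $y$, every node of $\Hg_g$ other than $x_0$ has a clear neighbor in $\Hg_g$ when it is cleared. Then the search uses at least $2g+1$ searchers.
\item Starting from $y$, an IMC search with $g+4$ searchers clears $\Hg_g$.
\item Starting from $x_0$, an IMC search with $2g+3$ searchers clears $\Hg_g$.
\item Starting from $x_0$, an IC search with $g+4$ searchers clears $\Hg_g$.
\end{enumerate}
In parts 2--4, the nodes $x_0$ and $y$ stay guarded once reached.
\end{lemma}

\begin{proof}
For part 1, until $y$ is cleared, the clear part of $\Hg_g$ is either empty or a connected set containing $x_0$. So while the hub of a gate is dirty, every clear node of its tree is joined to its root by a clear path in the tree.

Say that a move \emph{forces} a gate if it clears the hub while some leaf is clear. The move which clears $y$ forces a leg. Before the first forcing move, $y$ is dirty, and we claim that the clear spine nodes form an initial segment. Suppose that they are $x_0,\dots,x_j$ and that $x_i$ is the next spine node cleared. Its clear neighbor is not a leaf of a gate with hub $x_i$, since no gate is forced. Nor is it in a tree rooted at $x_i$, since the root and hub of such a gate are both dirty. So it is a spine node, and $i=j+1$.

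Let the first forced gate have root $x_j$, and hence order $2g+1-j$. Just before it is forced, its tree contains $2g+1-j$ frontier nodes, by Lemma \ref{gate}(1). Since $x_0,\dots,x_{j-1}$ are clear and $y$ is dirty, each of their $j$ legs contains another. This gives $2g+1$ frontier nodes.

The other parts use a common \emph{backward pass}, which starts with $y$ and $x_{2g}$ guarded. These two nodes are adjacent. For $i=g-1,\dots,0$, do the following.
\begin{enumerate}
\item[(i)] Guard $x_{2i+1}$ and $x_{2i}$, if they are not guarded already.
\item[(ii)] Clear the remaining gates rooted at these two nodes. By Lemma \ref{gate}(2), $g-i$ free searchers suffice.
\item[(iii)] Release the guards of $x_{2i+2}$ and $x_{2i+1}$, which now have no dirty neighbors.
\end{enumerate}
This pass is monotone and by itself uses $g+4$ searchers, which proves part 2. For part 3, first guard the whole spine and $y$. Step $i$ of the backward pass then uses $(2i+4)+(g-i)\leq2g+3$ searchers.

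For part 4, we begin with a forward pass for $i=0,\dots,g-1$. Before step $i$, the clear part of $\Hg_g$ consists of the guarded nodes $x_0,x_2,\dots,x_{2i}$ and the bypasses between them. Guard $x_{2i+1}$ and $x_{2i+2}$, and clear the next bypass by Lemma \ref{gate}(2). This uses $(i+3)+(g-i)$ searchers. Now slide the guard of $x_{2i+1}$ to $x_{2i+2}$. Only $x_{2i+1}$ is recontaminated, because its two clear neighbors are guarded. The bypass keeps the clear set connected.

Finally, guard $y$ and perform the backward pass. Step $i$ now uses $(i+4)+(g-i)=g+4$ searchers.
\end{proof}

\subsection{Completeness of the inequalities}

\begin{theorem}\label{complete}
There is an absolute constant $C_0$ with the following property. For all positive integers $n,a,b,c$ satisfying (\ref{region}), there is a planar graph $\G$ such that
\begin{align*}
n&\leq s_N(\G)\leq n+C_0, & a&\leq s_N^{im}(\G)\leq a+C_0,\\
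b&\leq s_N^{ic}(\G)\leq b+C_0, & c&\leq s_N^{imc}(\G)\leq c+C_0.
\end{align*}
\end{theorem}

\begin{proof}
Join five nodes $p,o_1,o,o_2,q$ in a ring by the following pieces:
\begin{enumerate}
\item a corridor $\K_c$ between $p$ and $q$;
\item a copy $\Hg$ of $\Hg_{\lfloor c/2\rfloor}$ from $o_1$ to $p$, and a copy $\Hg'$ from $o_2$ to $q$;
\item gates of order $b$ from $o$ to $o_1$ and from $o$ to $o_2$.
\end{enumerate}
At $p$ attach an $(n+1)\times(n+1)$ grid by one corner. Also attach $a$ \emph{pendant} copies of $\Hg_{\lfloor a/2\rfloor}$, each with $x_0=p$ and with its own node $y$. The pieces are otherwise disjoint. Their attachment nodes lie on their outer faces, so the resulting graph $\G$ is planar.

\medskip\noindent\textbf{I.} \emph{Upper bounds.} The five ring nodes stay guarded once reached, and the pieces are cleared one at a time. So the cost of each search is that of its most expensive piece, plus $O(1)$. The grid has an IMC search from $p$ with $n+O(1)$ searchers, which is within all four budgets.

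\begin{enumerate}
\item[\textbf{I.1}] \emph{IMC.} Start at $o$ and clear its two gates by Lemma \ref{gate}(4). Clear $\Hg$, $\Hg'$ and the pendant copies by Lemma \ref{detour}(3), and then the corridor by Lemma \ref{corridor}(2). The cost is $c+O(1)$.

\item[\textbf{I.2}] \emph{IC.} Do the same, using Lemma \ref{detour}(4) for all detour graphs. Since $a/2\leq c/2\leq n\leq b$, the cost is $b+O(1)$.

\item[\textbf{I.3}] \emph{IM.} Clear the corridor by Lemma \ref{corridor}(3). Then clear $\Hg$ and $\Hg'$ by Lemma \ref{detour}(2), the gates at $o$ by Lemma \ref{gate}(3) and (2), and the pendant copies by Lemma \ref{detour}(3). Since $b/2\leq c/2\leq2c/3\leq a$, the cost is $a+O(1)$.

\item[\textbf{I.4}] \emph{Unrestricted.} Place guards on $p$ and $q$ and clear the corridor by Lemma \ref{corridor}(2). Continue as in \textbf{I.3}, but use Lemma \ref{detour}(4) for the pendant copies. Since $c/2\leq n$, the cost is $n+O(1)$.
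\end{enumerate}

\noindent\textbf{II.} \emph{Lower bounds.}

\begin{enumerate}
\item[\textbf{II.1}] \emph{Unrestricted.} Consider the first move after which a whole row or column of the attached grid is clear, say a row. Just before it, every column has a dirty node and at least $n$ columns have a clear node. So there are at least $n$ frontier nodes.

\item[\textbf{II.2}] \emph{IM.} An internal search with fewer than $a$ searchers makes fewer than $a$ placements. So some pendant copy receives no placement, except possibly at $p$. Its other nodes are all entered by slides from clear neighbors in that copy. By Lemma \ref{detour}(1), the search uses at least $2\lfloor a/2\rfloor+1\geq a$ searchers, a contradiction.

\item[\textbf{II.3}] \emph{IC.} Consider the first move after which one of the pairs $\{p,q\}$ and $\{o_1,o_2\}$ is entirely clear. By \textbf{P3}, the preceding clear set has an approach between the nodes of this pair. It cannot pass through both nodes of the other pair. So it either lies in the corridor, or it crosses one of the gates at $o$ from root to hub. Lemmas \ref{corridor}(1) and \ref{gate}(1) give at least $\min(b,c)=b$ frontier nodes.

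\item[\textbf{II.4}] \emph{IMC.} Suppose that $p$ is cleared before $q$; the other case is the same, with the two sides of the ring exchanged. Just before $q$ is cleared there is an approach from $p$ to $q$. If it lies in the corridor, we are done by Lemma \ref{corridor}(1). Otherwise $q$ has a clear neighbor in $\Hg'$ when it is cleared.

In a monotone connected search, every node but the first has a clear neighbor when it is cleared. So if $o_2$ is the first node of $\Hg'$ to be cleared, Lemma \ref{detour}(1) applies to $\Hg'$. If not, the search started in $\Hg'-\{o_2,q\}$. Until $p$ is cleared, it then stays in the component of $\G-\{p,q\}$ containing $o$. Hence it enters $\Hg$ at $o_1$ and reaches $p$ from inside $\Hg$, so Lemma \ref{detour}(1) applies to $\Hg$. In either case it uses at least $2\lfloor c/2\rfloor+1\geq c$ searchers.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{limits}
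The possible limits of $(s_N^{im},s_N^{ic},s_N^{imc})/s_N$, along sequences of graphs with $s_N\rightarrow\infty$, are exactly the triples $(\alpha,\beta,\gamma)$ with
\[
1\leq\min(\alpha,\beta),\qquad\max(\alpha,\beta)\leq\gamma\leq\min\left(2,\tfrac32\alpha\right).
\]
The same holds for sequences of planar graphs.
\end{corollary}

\begin{proof}
The conditions are necessary by (\ref{diamond}) and Theorem \ref{upper}. They define a polytope in which the rational points are dense. Apply Theorem \ref{complete} to large integer multiples of $(1,\alpha,\beta,\gamma)$ for these points.
\end{proof}

\begin{remark}
The triples $(2,1,2)$ and $(1,\frac32,\frac32)$ show that $s_N^{im}/s_N^{ic}$ can tend to $2$ and that $s_N^{ic}/s_N^{im}$ can tend to $3/2$. By Corollary \ref{limits}, neither limit can be larger.
\end{remark}

\section{Conclusion}\label{conclusion}

Up to additive constants, the inequalities (\ref{diamond}) admit exactly two additions on general graphs. One is the known bound $s_N^{imc}\leq2s_N$. The other is $s_N^{imc}\leq\frac32s_N^{im}$, which measures the cost of using a single entrance. Several questions remain.

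\begin{enumerate}
\item \textbf{Exact values.} For even $k\geq4$, the largest IMC number of a graph with $s_N^{im}\leq k$ lies between $3k/2-4$ and $3k/2+1$. What is it?

\item \textbf{Few entrances.} What is the optimal factor if an arbitrary IM search must be replaced by one with at most $j$ entrances, for a fixed $j\geq2$?

\item \textbf{Other graph classes.} We have not treated the conjecture of \cite{KHG} for trees. It would also be interesting to know which part of the region (\ref{region}) is attained by series-parallel or outerplanar graphs.
\end{enumerate}

\appendix

\section{Appendix: The Edge Search Numbers}\label{edge}

In the edge game of \cite{KHG}, an edge is cleared by sliding along it. It is recontaminated when a path without guarded interior nodes joins it to a dirty edge. A node is \emph{e-clear} if it is guarded or all its edges are clear. A search is connected if the e-clear nodes and the clear edges always form a connected graph.

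Here we call an edge search \emph{monotone} if no traversed edge is ever recontaminated, even during the move which traverses it. This is called strong monotonicity in \cite{KHG}. The corresponding search numbers are $s_E$, $s_E^{im}$, $s_E^{ic}$ and $s_E^{imc}$.

\begin{theorem}\label{transfer}
With this definition of monotonicity, Theorems \ref{upper} and \ref{complete} and Corollary \ref{limits} hold for the edge search numbers, possibly with a larger $C_0$.
\end{theorem}

\begin{proof}
\textbf{I.} \emph{Properties of the e-clear nodes.} All edges at a node which is not e-clear are dirty, and a node becomes e-clear only by being entered \cite[Lemmas 3.1 and 3.2]{KHG}. So the e-clear nodes satisfy \textbf{P1}, \textbf{P2} and \textbf{P3}. In an IM edge search, every visited node is either guarded or was left along an edge which is still clear. So the set of e-clear nodes never shrinks. Lemma \ref{tolayout} and all our lower bounds use only these properties, so they hold in the edge game.

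\medskip\noindent\textbf{II.} \emph{The inequalities.} The search of Lemma \ref{tosearch} traverses every edge and keeps $\partial A_i$ guarded. It is therefore also an IMC edge search. Together with part \textbf{I} and the inequality $s_N\leq s_E$ \cite[Theorem 3.3]{KHG}, this gives Theorem \ref{upper}.

\medskip\noindent\textbf{III.} \emph{The searches of Theorem \ref{complete}.} Each of them starts at most two clear components. Give each component one extra searcher, an \emph{edge cleaner} as in \cite[Theorem 5.10]{KHG}.

Suppose that the clear edges are exactly those with both ends clear in the node game, and that a slide $u\rightarrow v$ clears $v$. Either $u$ stays guarded or $uv$ was its only dirty edge, so no edge is recontaminated. All other clear neighbors of $v$ are guarded. A cleaner walks to $v$ and traverses the edges to these neighbors, which restores the supposition.

The only non-monotone moves are the withdrawals from $x_{2i+1}$ in Lemma \ref{detour}(4). Each recontaminates just the two spine edges at that node, so it also preserves the supposition. Thus each search becomes an edge search of the same type with at most two more searchers. Corollary \ref{limits} follows as before.
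\end{proof}

\begin{corollary}
With the same definition of monotonicity, for every $n\geq1$ there is a planar graph $\G$ with $s_E^{ic}(\G)\leq n+O(1)$ and $s_E^{im}(\G)\geq2n$. In particular, $s_E^{im}\leq s_E^{ic}$ does not hold for all graphs.
\end{corollary}

\begin{proof}
Apply Theorem \ref{transfer} to the quadruple $(n,2n,n,2n)$.
\end{proof}

\end{document}
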